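\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}

\begin{document}

\title{Counting very sparse orthogonal matrices and the order-optimality of Jacobi-like eigenvector approximations for random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether products of Givens rotations are a wasteful way to build sparse orthonormal approximate eigenvectors. Each layer of rotations can double the number of non-zeros, so a budget of $s$ non-zeros per vector may pay for only $\log_2 s$ layers. We show that all very sparse orthogonal matrices share this limitation. For fixed $s\ge2$ and large $n$, the $n\times n$ orthogonal matrices with at most $s$ non-zeros per column have $n^{\Theta(n\ln s)}$ zero patterns, against $n^{(s+o(1))n}$ without orthogonality. Givens products already reach this order in the exponent. We then determine, up to absolute constants, the best trade-off between sparsity and accuracy over all exactly orthonormal families in two random models. For $p\le n/2$ vectors and a square Wishart matrix, with $ps\ge 2n$ and $s\le\sqrt{\ln n}$, the best expected gain in trace is of order $n\sqrt{p\ln(ps/n)\ln n}$. For the lower half of the Laplacian spectrum of a large random $d$-regular graph, with $d$ and $s$ fixed, the best gain is of order $n\sqrt{\min\{d,\ln s\}}$. In both models, an explicit Jacobi-like product of rotations attains the optimal order.
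\end{abstract}

\section{Introduction}

Sparse approximations of eigenvectors are used in principal component analysis \cite{zou} and in graph signal processing because they are cheap to store and easy to interpret. When several vectors are needed, it is hard to keep them both sparse and orthogonal. One can force the supports to be disjoint \cite{asteris}, but then the vectors have at most $n$ non-zeros in total. For overlapping supports, recent work gives relaxations and rounding schemes \cite{cory}, as well as hardness and approximation results \cite{delpia}.

Products of plane rotations, which go back to Jacobi \cite{jacobi}, are orthogonal by construction. They have been used for fast graph Fourier transforms \cite{lemagoarou,frerix}, for priors on sparse eigenmatrices \cite{cron} and for sparse orthogonal initialization of neural networks \cite{nowak}. Rusu \cite{rusu} used them to compute sparse approximate extreme eigenvectors, and measured the trade-off between sparsity and accuracy on Wishart matrices and Laplacians of random graphs. He also gave an approximate analysis of random pivots, in which the fill-in after $k$ rotations first grows exponentially in $k/n$ \cite[Proposition~5]{rusu}. This raises a basic question. Is the exponential fill-in a defect of Jacobi-like methods, or would every method that returns orthonormal vectors have to pay it?

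The question concerns the zero patterns that orthogonal matrices can have. The closest earlier results that we know are extremal. A fully indecomposable orthogonal matrix has at least $4n-4$ non-zeros \cite{bbs}, and an orthogonal matrix with a full row has $\Omega(n\ln n)$ non-zeros \cite{cheon}. Random sign patterns of wide matrices are studied in \cite{brennan}. We know of no earlier bound on the number of sparse orthogonal patterns that improves on the order $sn\ln n$ of its logarithm, which is what counting all supports gives.

In this paper, we show that for fixed $s$ the true order is $n\ln s\ln n$ (Theorem~1). It follows that an orthogonal matrix whose support contains $d$ random permutations needs columns with exponentially many non-zeros in $d$, however small its entries are allowed to be (Corollary~1). We then find the optimal trade-off between sparsity and accuracy, for very sparse vectors, on Wishart matrices (Theorem~2) and on random regular graphs (Theorem~3). In both cases Givens products are within a constant factor of the best orthonormal family of the same sparsity.

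The main new ingredient is Proposition~1: orthogonal vectors remain orthogonal when each is cut into pieces determined by the supports of the others. We combine it with the random ordering argument from entropy proofs in enumeration \cite{radha,linial} and with the sunflower argument of Erd\H{o}s and Rado \cite{erdosrado}. Our algorithm uses angles of order $\ell^{-1/2}$ when each index takes part in $\ell$ rotations, a scaling familiar from shallow quantum circuits \cite{farhi}.

Section~II recalls the Givens parametrization. Section~III gives the counting results and the algorithm. Section~IV applies them to the two random models. The proofs are in the appendices.

\noindent\textbf{Notation.} The set $\mc{U}(n,p,s)$ contains the real $n\times p$ matrices with orthonormal columns and at most $s$ non-zeros in each column. The pattern, or support, of a matrix is the set of positions of its non-zeros. We write $N(n,p,s)$ for the number of patterns of matrices in $\mc{U}(n,p,s)$, and $r=ps/n$ for the budget of non-zeros per row. The vectors $\mb{e}_i$ form the standard basis and $\langle\mb{A},\mb{B}\rangle=\tr(\mb{A}^T\mb{B})$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. ``With high probability'' means with probability tending to one as $n\to\infty$.

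\section{Sparse eigenvectors as products of Givens transformations}

Given a symmetric $\mb{S}\in\R^{n\times n}$, the best $s$-sparse approximation of its leading $p$-dimensional eigenspace solves
\begin{equation}
\underset{\mb{U}\in\,\mc{U}(n,p,s)}{\text{maximize}}\ \ \tr(\mb{U}^T\mb{S}\mb{U}).
\label{eq:problem}
\end{equation}
For the lowest eigenvalues we replace $\mb{S}$ by $-\mb{S}$.

A Givens transformation is an orthogonal matrix that acts on only two coordinates, called its pivot. Jacobi-like methods take $\mb{U}$ to be the first $p$ columns of a product of such transformations. We will mostly use the rotations
\begin{equation}
\mb{G}_{ij}(\sigma)=\mb{D}_{ij}+\sigma\sin\theta\,\mb{K}_{ij},\qquad \sigma\in\{\pm1\},
\label{eq:rotation}
\end{equation}
where $\mb{K}_{ij}=\mb{e}_j\mb{e}_i^T-\mb{e}_i\mb{e}_j^T$, and $\mb{D}_{ij}$ is the identity with its diagonal entries $i$ and $j$ replaced by $\cos\theta$.

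A \emph{layer} is a product of rotations with disjoint pivots. A layer at most doubles the support of a vector, so $\ell$ layers give at most $2^\ell$ non-zeros per column. The positions of all these non-zeros are fixed by only $O(\ell n)$ choices of an index. A general matrix with $2^\ell$ non-zeros per column has $2^\ell n$ such choices. One might therefore expect the solution of \eqref{eq:problem} to be far better than any such product.

\section{The proposed method}

We proceed in three steps: 1) we show that the pattern of any sparse orthonormal family is determined by few free choices of an index and by some local information; 2) we use this to count the patterns; and 3) we build a product of rotations that makes use of all its free choices.

\subsection{The main building blocks}

Let $\mc{A}\subseteq\{1,\dots,n\}$ and let $\mc{F}$ be a list of subsets of $\{1,\dots,n\}$. Join two elements of $\mc{A}$ when some set in $\mc{F}$ contains both. We call the connected components of this graph on $\mc{A}$ the \emph{pieces of $\mc{A}$ relative to $\mc{F}$}.

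\noindent\textbf{Proposition 1.} Let $\mb{u}_1,\dots,\mb{u}_t\in\R^n$ be pairwise orthogonal, with supports $\mc{A}_1,\dots,\mc{A}_t$. Cut each $\mc{A}_i$ into its pieces relative to $(\mc{A}_j)_{j\ne i}$. Then the total number of pieces is at most $n$.$\hfill\blacksquare$

The bound does not depend on $t$. Hence the more vectors we have, the fewer pieces each of them has on average.

We now read the columns of a matrix in some order. Let $\kappa_t$ be the number of pieces of the support of the $t$th column relative to the supports of the earlier columns, and let $\kappa=\sum_{t=1}^p\kappa_t$.

\noindent\textbf{Proposition 2.} Let $\mb{U}\in\mc{U}(n,p,s)$ with $r=ps/n\ge1$. If the columns are read in uniformly random order, then
\begin{equation}
\E\,\kappa\le n(1+\ln r).
\label{eq:kappa}
\end{equation}
$\hfill\blacksquare$

The quantity $\kappa$ counts the free choices of an index. Once one element of a piece is known, the rest can be reached by moving inside earlier columns. We can rewrite \eqref{eq:kappa} as $ps\ge n\exp(\E\kappa/n-1)$. This has the form of the fill-in law of \cite{rusu}, but it assumes no factorization of $\mb{U}$.

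The next result bounds the number of options at each move.

\noindent\textbf{Proposition 3.} Every row of a matrix in $\mc{U}(n,p,s)$ has at most $s^{2s-1}$ non-zeros.$\hfill\blacksquare$

\subsection{The number of sparsity patterns}

We can now state the main result.

\noindent\textbf{Theorem 1.} For all $p\le n$ and $s\ge2$ with $r=ps/n\ge1$,
\begin{equation}
\ln N(n,p,s)\le n(1+\ln r)\ln n+4ps^2\ln s.
\label{eq:count}
\end{equation}
For square matrices, with $s\ge2$ fixed and $n\to\infty$,
\begin{equation}
1+\frac{\lfloor\log_2s\rfloor}{2}-o(1)\le\frac{\ln N(n,n,s)}{n\ln n}\le1+\ln s+o(1).
\label{eq:square}
\end{equation}
The lower bound already holds for the patterns of products of $\lfloor\log_2s\rfloor$ layers and one permutation.$\hfill\blacksquare$

Without orthogonality, the middle term of \eqref{eq:square} would tend to $s$. For large $s$, the two bounds in \eqref{eq:square} differ by a factor that tends to $2\ln2\approx1.39$.

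\noindent\textbf{Corollary 1.} Fix $d\ge1$ and draw $d$ independent uniformly random $n\times n$ permutation matrices. Let $s^\star$ be the least $s$ such that some matrix in $\mc{U}(n,n,s)$ is non-zero on all of their supports. With high probability,
\begin{equation}
e^{d-1}\le s^\star\le2^{2d+1},
\end{equation}
and the upper bound is achieved by a product of layers.$\hfill\blacksquare$

Corollary~1 puts no condition on the sizes of the entries. Exponential fill-in therefore cannot be avoided by taking small angles, or by leaving the class of Givens products.

\noindent\textbf{Remark 1 (Pairwise conditions are not enough).} The classical necessary condition on an orthogonal pattern is that no two columns overlap in exactly one position \cite{bbs}. It cannot give Theorem~1. For even $n$ and $s$, take any $(n/2)\times n$ pattern with $s/2$ entries per column and repeat each row. All $n^{(s/2-o(1))n}$ patterns obtained in this way satisfy the condition.$\hfill\blacksquare$

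\subsection{The proposed algorithm}

We start from vectors with disjoint supports. Let $\mc{B}_1,\dots,\mc{B}_q$ be disjoint sets of $a$ indices each, called blocks. Let $\mc{I}$ be their union and let $\mc{J}$ be a set of indices disjoint from $\mc{I}$. The matrix $\mb{U}_0\in\R^{n\times q}$ has as its $b$th column the indicator of $\mc{B}_b$ divided by $\sqrt a$. We apply $\ell$ layers of rotations \eqref{eq:rotation}, all with the same small angle:
\begin{equation}
\mb{U}=\mb{W}_\ell\cdots\mb{W}_1\mb{U}_0,\qquad \theta=\arcsin\frac{1}{2\sqrt\ell}.
\label{eq:product}
\end{equation}
Then $\mb{U}$ has at most $a2^\ell$ non-zeros per column and $2^\ell$ per row. It consists of the first $q$ columns of a product of at most $n+\ell n/2$ Givens transformations. The next result shows that the effect of each rotation survives all the other rotations.

\noindent\textbf{Proposition 4.} In \eqref{eq:product}, assume that every pivot $(i,j)$ has $i\in\mc{I}$ and $j\in\mc{J}$, and that no two rotations join the same block to the same $j$. Give the rotations independent uniform signs and let $\mb{Q}=\mb{U}\mb{U}^T$. If the rotation with pivot $(i,j)$ has sign $\sigma$ and $i\in\mc{B}_b$, then
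\begin{equation}
\E[\sigma Q_{i'j}]\ge\frac{3}{16\,a\sqrt\ell}\quad\text{for all } i'\in\mc{B}_b.
\end{equation}
$\hfill\blacksquare$

Algorithm~1 chooses the pivots greedily from a matrix of scores $\mb{Z}$. In each layer, every class of $\mc{J}$ is requested by exactly as many indices as it contains. Each layer is therefore a perfect matching between $\mc{I}$ and $\mc{J}$. Moreover, $ta+k$ runs once through the residues modulo $w$, so each score $Z_{bj}$ is examined at most once. In particular, the pivots satisfy the assumptions of Proposition~4. Step~3 is possible because $n-2aq\ge p-q$. The output lies in $\mc{U}(n,p,s)$ because $a2^\ell\le s$.

\begin{algorithm}[t]
\caption{\textbf{Input:} Positive definite $\mb{S}\in\R^{n\times n}$, $p\le n/2$, and $s\le p$ with $r=ps/n\ge2$.\newline\textbf{Output:} $\mb{U}\in\mc{U}(n,p,s)$.}
\begin{algorithmic}
\State \textbf{1.} Initialize:
\begin{itemize}
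\item Set $a=\lfloor n/(2p)\rfloor$, $\ell=\lfloor\log_2r\rfloor$, $w=a\ell$, $q=w\lfloor p/w\rfloor$.
\item Fix $q$ blocks of size $a$ and a disjoint set $\mc{J}$ of size $aq$. Divide the blocks into $w$ equal classes, and $\mc{J}$ into $w$ equal classes, both numbered modulo $w$.
\item Let $\mb{Z}$ hold the columns of $(\mb{U}_0^T\mb{S}\mb{U}_0)^{-1/2}\mb{U}_0^T\mb{S}$ indexed by $\mc{J}$, and set $\mb{U}\leftarrow\mb{U}_0$.
\end{itemize}
\State \textbf{2.} For each layer $t=0,\dots,\ell-1$, each block $b$, and each $k=0,\dots,a-1$:
\begin{itemize}
\item Let $i$ be element number $k$ of $\mc{B}_b$.
\item Among the $j\in\mc{J}$ of class $\text{class}(b)+ta+k$ not yet used in this layer, choose the one with the largest $|Z_{bj}|$.
\item Set $\mb{U}\leftarrow\mb{G}_{ij}(\operatorname{sign}Z_{bj})\,\mb{U}$, with $\theta$ as in \eqref{eq:product}.
\end{itemize}
\State \textbf{3.} Append $p-q$ distinct vectors $\mb{e}_i$ with $i\notin\mc{I}\cup\mc{J}$.
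\end{algorithmic}
\end{algorithm}

The output has the same form as in \cite{rusu}, but the pivot rule and the angles are different. We make no claim about the optimality of the algorithm of \cite{rusu} itself.

\section{Results for random matrices}

In each model we measure the gain $\Delta(\mb{U})$ in the trace over the baseline given by $p$ fixed coordinate vectors.

\subsection{Leading eigenvectors of Wishart matrices}

Let $\mb{S}=\mb{X}\mb{X}^T$, where $\mb{X}\in\R^{n\times n}$ has independent standard Gaussian entries. This is the first test model of \cite{rusu}. Every fixed orthonormal $\mb{U}$ has $\E\tr(\mb{U}^T\mb{S}\mb{U})=np$, so we set $\Delta(\mb{U})=\tr(\mb{U}^T\mb{S}\mb{U})-np$.

\noindent\textbf{Theorem 2.} Let $n$ exceed an absolute constant, and assume $p\le n/2$, $s\le\sqrt{\ln n}$ and $r=ps/n\ge2$. Then
\begin{equation}
\E\max_{\mb{U}\in\,\mc{U}(n,p,s)}\Delta(\mb{U})\le C\,n\sqrt{p\ln r\ln n},
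\label{eq:wupper}
\end{equation}
and the output $\widehat{\mb{U}}$ of Algorithm~1, which uses $O(n\ln r)$ Givens transformations, satisfies
\begin{equation}
\E\,\Delta(\widehat{\mb{U}})\ge c\,n\sqrt{p\ln r\ln n}.
\label{eq:wlower}
\end{equation}
$\hfill\blacksquare$

The assumptions imply $p\ge2n/\sqrt{\ln n}$. They cover any fixed fraction $p/n\le1/2$ with any fixed $s\ge2n/p$, and the constants do not depend on that fraction. Counting all supports would give \eqref{eq:wupper} with $r$ in place of $\ln r$.

\noindent\textbf{Remark 2 (The range of $s$).} If the rows are also limited to $s$ non-zeros, the last term of \eqref{eq:count} becomes $O(ps\ln s)$; see \eqref{eq:code}. Theorem~2 then holds for all $s\le\ln n$, with the same proof. Some restriction on $s$ is necessary: for $s=n$ and $p=n/2$, the true eigenvectors have a gain of order $n^2$.$\hfill\blacksquare$

\subsection{Graph Fourier transforms: random regular graphs}

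Let $\mb{A}$ be the adjacency matrix of a uniformly random $d$-regular graph on an even number $n$ of nodes, and let $\mb{L}=d\mb{I}_n-\mb{A}$ be its Laplacian. We look for the $p=n/2$ lowest frequencies, so the gain is
\[
\Delta(\mb{U})=dp-\tr(\mb{U}^T\mb{L}\mb{U})=\tr(\mb{U}^T\mb{A}\mb{U}).
\]
Let $\Delta_s$ be its maximum over $\mc{U}(n,n/2,s)$, and let $\Delta^\star$ be the gain of the true eigenvectors.

\noindent\textbf{Theorem 3.} Fix $d\ge3$ and $s\ge2$. With high probability, $cn\sqrt d\le\Delta^\star\le n\sqrt d$ and
\begin{equation}
c\,n\sqrt{\min\{d,\ln s\}}\le\Delta_s\le C\,n\sqrt{\min\{d,\ln s\}}.
\end{equation}
The lower bound is attained by a product \eqref{eq:product} with $\min\{d,\lfloor\log_2s\rfloor\}$ layers.$\hfill\blacksquare$

To reach a fraction $\eta$ of $\Delta^\star$, an orthonormal family therefore needs $s\ge\exp(c\eta^2d)$. Conversely, $s=2^d$ is enough for an absolute positive fraction.

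\noindent\textbf{Remark 3 (Orthogonality is the cause).} Let $\ell=s-1\le d$ and $\delta>0$. Take $\mb{U}_0$ and $\ell$ matchings as in the proof of Theorem~3, and let column $i$ of $\mb{B}$ be the indicator of the partners of node $i\in\mc{I}$. Then $\mb{V}=\mb{U}_0+\delta\mb{B}/\sqrt\ell$ has at most $s$ non-zeros per column, and $\tr(\mb{V}^T\mb{A}\mb{V})\ge\delta n\sqrt{s-1}/2$. With high probability the graph has $o(n)$ cycles of length four, so $\|\mb{V}^T\mb{V}-\mb{I}_p\|_F^2\le(2+o(1))\delta^4p$. A small constant loss of orthogonality thus turns $\sqrt{\ln s}$ into $\sqrt s$.$\hfill\blacksquare$

\section{Conclusions}

We have shown that, for fixed $s$, an orthogonal matrix with $s$ non-zeros per column contains only $O(n\ln s)$ free choices of an index, the same order as $\log_2s$ layers of rotations. For very sparse vectors, on Wishart matrices and random regular graphs, this makes Jacobi-like products optimal up to constants among all exactly orthonormal families.

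Two questions remain open. The first is whether the coefficient $1/(2\ln2)$ of $\ln s$, which Givens layers attain in \eqref{eq:square}, is the exact one. The second is the optimal trade-off when $s$ is much larger than $\ln n$. There the local information in our encoding costs more than the free choices.

\appendices

\section*{Appendix: Proof of Proposition 1}

To each piece $\mc{C}$ of $\mc{A}_i$ we associate the vector that agrees with $\mb{u}_i$ on $\mc{C}$ and vanishes elsewhere. These vectors are non-zero, so it suffices to show that they are pairwise orthogonal.

Two pieces of the same $\mc{A}_i$ are disjoint. Now let $\mc{C}\subseteq\mc{A}_i$ and $\mc{C}'\subseteq\mc{A}_j$ be pieces with $i\ne j$. Any two elements of $\mc{A}_i\cap\mc{A}_j$ are joined in the graph on $\mc{A}_i$, because $\mc{A}_j$ contains both. Hence $\mc{A}_i\cap\mc{A}_j$ lies in a single piece of $\mc{A}_i$. By symmetry, it lies in a single piece of $\mc{A}_j$. It follows that $\mc{C}\cap\mc{C}'$ is either empty or equal to $\mc{A}_i\cap\mc{A}_j$. The inner product of the two associated vectors is then either an empty sum or $\mb{u}_i^T\mb{u}_j=0$.

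\section*{Appendix: Proof of Proposition 2}

Condition on the unordered set of the first $t$ columns. The $t$th column is uniform in this set, and $\kappa_t$ is its number of pieces relative to the other $t-1$ columns. Proposition~1 gives $\E\kappa_t\le n/t$. Also $\kappa_t\le s$. Since $n/s\le p$,
\[
\E\,\kappa\le\int_0^p\min\Big\{s,\frac nx\Big\}\,dx=n+n\ln\frac{ps}{n}.
\]

\section*{Appendix: Proof of Proposition 3}

We show by downward induction on $k\in\{1,\dots,s\}$ that at most $\nu_k=s^{2(s-k)+1}$ columns have a support containing a given set $\mc{K}$ of $k$ indices. The claim is the case $k=1$.

Among these columns, take a maximal subfamily whose supports are pairwise disjoint outside $\mc{K}$. Its members, restricted to $\mc{K}$, are non-zero and pairwise orthogonal, so there are at most $k$ of them. If $k=s$, the subfamily contains all the columns in question and we are done.

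If $k<s$, the subfamily uses at most $k(s-k)$ indices outside $\mc{K}$. By maximality, each remaining column contains one of these indices in addition to $\mc{K}$. The total is at most $k+k(s-k)\nu_{k+1}\le s^2\nu_{k+1}=\nu_k$.

\section*{Appendix: Proof of Theorem 1}

\emph{Upper bound.} Write $N=N(n,p,s)$ and $H=n(1+\ln r)$. Let $R$ bound the number of non-zeros in a row.

The number $\kappa$ depends only on the pattern and on the order of the columns, and the set of patterns is invariant under column permutations. Proposition~2 therefore shows that a uniformly random pattern, read from left to right, has $\E\kappa\le H$. By Markov's inequality, at least $N/(H+1)$ patterns have $\kappa\le H+1$.

We encode each of these patterns column by column. For the current support, choose a rooted spanning tree in each of its pieces relative to the earlier supports. Then record:
\begin{itemize}
\item the shape of this ordered forest, which has at most $s$ vertices; by the Catalan bound there are at most $4^s$ options;
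\item the index at each root, with $n$ options;
\item the index at each other vertex, as a position in the list of indices that share an earlier column with its parent; there are at most $Rs$ options.
\end{itemize}
The pattern can be recovered from these records, and there are $\kappa$ roots in total. Hence
\begin{equation}
N\le(H+1)\,n^{H+1}(4Rs)^{ps}.
\label{eq:code}
\end{equation}
By Proposition~3 we may take $R=s^{2s-1}$, which gives $ps\ln(4Rs)\le3ps^2\ln s$. Since $n\le H\le ps$, we also have $\ln((H+1)n)\le2\ln(ps+1)\le ps^2\ln s$. This proves \eqref{eq:count} and the upper bound in \eqref{eq:square}.

\emph{Lower bound.} Let $\ell=\lfloor\log_2s\rfloor$. Choose a permutation matrix $\mb{P}$ and $\ell$ perfect matchings of the first $2\lfloor n/2\rfloor$ indices. By Stirling's formula there are $n^{(1+\ell/2-o(1))n}$ choices.

Let $\mb{W}$ be the product of the $\ell$ corresponding layers, using $\mb{G}_{ij}(+1)$ for each matched pair $i<j$. As $\theta\to0$ with $n$ fixed,
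\begin{equation}
\mb{W}=\mb{I}_n+\theta\sum\mb{K}_{ij}+O(\theta^2),
\label{eq:smallangle}
\end{equation}
where the sum runs over all pivots, with multiplicity. For small $\theta>0$, the support of $\mb{W}$ thus contains the diagonal and both positions $(i,j)$ and $(j,i)$ of every pivot. Also $\mb{W}\mb{P}\in\mc{U}(n,n,s)$.

The pattern of $\mb{W}\mb{P}$ contains that of $\mb{P}$, so it leaves at most $s^n$ options for $\mb{P}$. Together with $\mb{P}$, it determines the pattern of $\mb{W}$, which leaves at most $s^n$ options for each matching. Each pattern therefore comes from at most $s^{(\ell+1)n}=n^{o(n)}$ choices, and the lower bound follows.

\section*{Appendix: Proof of Corollary 1}

The lower bound is trivial for $d=1$. Let $d\ge2$ and let $s\ge2$ be the largest integer below $e^{d-1}$. A pattern with at most $s$ entries per column contains at most $s^n$ permutations. By \eqref{eq:square},
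\[
\mathbb{P}[s^\star\le s]\le N(n,n,s)\Big(\frac{s^n}{n!}\Big)^{d}\le n^{(1+\ln s-d+o(1))n}\to0.
\]

For the upper bound, the off-diagonal positions of the $d$ permutations define a simple undirected graph of maximum degree at most $2d$. By Vizing's theorem its edges split into $2d+1$ matchings. By \eqref{eq:smallangle}, the product of the corresponding layers is non-zero at all the required positions when $\theta>0$ is small.

\section*{Appendix: Proof of Proposition 4}

For a pivot $(k,l)$, write $\mb{G}=\mb{G}_{kl}(\sigma)$, $\mb{D}=\mb{D}_{kl}$ and $\mb{K}=\mb{K}_{kl}$. Averaging over the sign defines two linear maps on symmetric matrices:
\begin{align*}
\Phi_{kl}(\mb{M})&=\E[\mb{G}\mb{M}\mb{G}^T]=\mb{D}\mb{M}\mb{D}+\sin^2\!\theta\,\mb{K}\mb{M}\mb{K}^T,\\
\Psi_{kl}(\mb{M})&=\E[\sigma\mb{G}\mb{M}\mb{G}^T]=\sin\theta\,(\mb{K}\mb{M}\mb{D}+\mb{D}\mb{M}\mb{K}^T).
\end{align*}
The signs are independent. Hence $\E[\sigma\mb{Q}]$ is obtained from $\mb{U}_0\mb{U}_0^T$ by applying, in order, $\Psi_{ij}$ for the distinguished rotation and $\Phi_{kl}$ for every other rotation.

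We use two properties of $\Phi_{kl}$:
\begin{itemize}
\item[a)] an off-diagonal entry whose index pair is not $\{k,l\}$ is multiplied by $\cos\theta$ if the pair meets $\{k,l\}$, and is unchanged otherwise;
\item[b)] $M_{kk}$ becomes $\cos^2\!\theta\,M_{kk}+\sin^2\!\theta\,M_{ll}$, and symmetrically for $M_{ll}$; the other diagonal entries are unchanged.
\end{itemize}
Each index belongs to at most $\ell$ pivots, and $\cos^{2\ell}\theta\ge1-\ell\sin^2\theta=3/4$.

Let $\mb{M}$ be the matrix just before $\Psi_{ij}$ is applied. No pivot lies inside a block, so a) gives $M_{ii'}\ge3/(4a)$ for $i'\in\mc{B}_b\setminus\{i\}$. By b), all diagonal entries have stayed in $[0,1/a]$, and
\[
M_{ii}\ge\frac{\cos^{2\ell}\theta}{a}\ge\frac3{4a},\qquad M_{jj}\le\frac{\ell\sin^2\theta}{a}=\frac1{4a}.
\]
The entry $(i',j)$ of $\Psi_{ij}(\mb{M})$ equals $\sin\theta\,M_{ii'}$ for $i'\ne i$, and $\sin\theta\cos\theta\,(M_{ii}-M_{jj})$ for $i'=i$.

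No later pivot equals $(i',j)$. By a), the later maps only multiply this entry by a power of $\cos\theta$. The exponent is at most $2\ell$, and at most $2\ell-2$ when $i'=i$. In both cases the final entry is at least $3\sin\theta/(8a)=3/(16a\sqrt\ell)$.

\section*{Appendix: Proof of Theorem 2}

\emph{Upper bound.} Cover the unit sphere of each coordinate subspace of dimension at most $s$ by at most $(Cs)^s$ sets of diameter at most $1/s$. For each pattern and each choice of one covering set per column, select one matrix of $\mc{U}(n,p,s)$ that fits, if there is one. The selected matrices form a deterministic set $\mc{N}$ with $|\mc{N}|\le N(n,p,s)(Cs)^{ps}$.

Since $2\le r\le s$, we have $r\ln s\le Cs\ln r$. Therefore
\[
ps^2\ln s=nrs\ln s\le Cns^2\ln r\le Cn\ln r\ln n,
\]
and \eqref{eq:count} gives $\ln|\mc{N}|\le Cn\ln r\ln n$.

For fixed orthonormal $\mb{U}$, the variable $\tr(\mb{U}^T\mb{S}\mb{U})=\|\mb{X}^T\mb{U}\|_F^2$ is chi-square with $np$ degrees of freedom. The maximal inequality for chi-square variables \cite[Section~2.5]{blm} gives
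\[
\E\max_{\mb{U}\in\mc{N}}\Delta(\mb{U})\le2\sqrt{np\ln|\mc{N}|}+2\ln|\mc{N}|.
\]
As $p\ge2n/s$, the first term dominates, and it has the order stated in \eqref{eq:wupper}.

Let $m$ be the largest absolute entry of $\mb{S}-n\mb{I}_n$. Bernstein's inequality gives $\E m\le C\sqrt{n\ln n}$. A principal submatrix of $\mb{S}-n\mb{I}_n$ of size at most $s$ has norm at most $sm$. Replacing a unit vector by another with the same support, at distance at most $1/s$, therefore changes its quadratic form by at most $2m$. Passing from $\mc{N}$ to $\mc{U}(n,p,s)$ adds at most $2p\,\E m\le Cn\sqrt{p\ln n}$. This proves \eqref{eq:wupper}.

\emph{Lower bound.} In Algorithm~1 we have $w\le s$, $a\ge n/(4p)$, $q\ge p/2$ and hence $aq\ge n/8$.

Let $\mb{x}_i^T$ be the rows of $\mb{X}$. The matrix $\mb{Y}=\mb{X}^T\mb{U}_0\in\R^{n\times q}$ is standard Gaussian and depends only on the rows in $\mc{I}$. The matrix $\mb{O}=\mb{Y}(\mb{Y}^T\mb{Y})^{-1/2}$ has orthonormal columns, and column $j$ of $\mb{Z}$ is $\mb{z}_j=\mb{O}^T\mb{x}_j$. It follows that $\mb{Z}$ is standard Gaussian and independent of the rows outside $\mc{J}$. Given those rows, it is also independent of the centered vectors $(\mb{I}_n-\mb{O}\mb{O}^T)\mb{x}_j$, $j\in\mc{J}$.

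By orthogonal invariance, $\E[\mb{Y}^T\mb{O}]=\E[(\mb{Y}^T\mb{Y})^{1/2}]=\mu\mb{I}_q$ for some $\mu$. We have $\E\tr(\mb{Y}^T\mb{Y})=nq$ and $\E\tr((\mb{Y}^T\mb{Y})^2)=nq(n+q+1)$. H\"older's inequality for the singular values of $\mb{Y}$ then gives $\mu\ge\sqrt{n/2}$. For $i\in\mc{B}_b$, the vector $\E[\mb{x}_i\,|\,\mb{Y}]$ is column $b$ of $\mb{Y}$ divided by $\sqrt a$. Hence the symmetric matrix $\mb{T}=\E[\mb{S}-n\mb{I}_n\,|\,\mb{Z}]$ has entries
\begin{align*}
T_{ij}&=\mu Z_{bj}/\sqrt a, && i\in\mc{B}_b,\ j\in\mc{J},\\
T_{jj'}&=\mb{z}_j^T\mb{z}_{j'}-q\,\delta_{jj'}, && j,j'\in\mc{J},
\end{align*}
and, up to symmetry, no other non-zero entries.

The projector $\mb{Q}=\widehat{\mb{U}}\widehat{\mb{U}}^T$ is a function of $\mb{Z}$, so $\E\Delta(\widehat{\mb{U}})=\E\langle\mb{Q},\mb{T}\rangle$. The columns appended in Step~3 contribute nothing to this. Call a pair $(b,j)$ \emph{selected} if a pivot joins $\mc{B}_b$ to $j$. The absolute values of the entries of $\mb{Z}$ determine the pivots. Given these absolute values, the signs of the entries are independent and uniform. We split $\E\langle\mb{Q},\mb{T}\rangle$ into three parts.

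a) \emph{Entries between $\mc{I}$ and $\mc{J}$.} A pair that is not selected contributes zero, because $\mb{Q}$ does not depend on its sign. By Proposition~4, the selected pairs contribute at least
\[
\frac{2\mu}{\sqrt a}\cdot\frac{3}{16\sqrt\ell}\ \E\!\!\sum_{(b,j)\text{ selected}}\!\!|Z_{bj}|.
\]
There are $aq\ell$ selections. Each maximizes over scores that have not been examined before, and these are independent standard Gaussians given the past. In at least half of the selections there are at least $aq/(2w)\ge\sqrt n$ candidates, so the expected maximum is at least $c\sqrt{\ln n}$. This part is therefore at least
\[
c\sqrt n\,q\sqrt{a\ell\ln n}\ge c\,n\sqrt{p\ln r\ln n}.
\]

b) \emph{Diagonal entries in $\mc{J}$.} Every layer is a perfect matching between $\mc{I}$ and $\mc{J}$. By property b) in the proof of Proposition~4, the average of $Q_{jj}$ over the signs depends only on $a$ and $\ell$. The entry $T_{jj}=\|\mb{z}_j\|_2^2-q$ does not depend on the signs and has mean zero. This part therefore vanishes.

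c) \emph{Off-diagonal entries in $\mc{J}$.} For $j\ne j'$, the term $Z_{bj}Z_{bj'}Q_{jj'}$ averages to zero over the signs unless both $(b,j)$ and $(b,j')$ are selected. Each block has $w$ selected pairs, and $|Q_{jj'}|\le1$. The absolute value of this part is at most $qw^2\,\E\max_{b,j}Z_{bj}^2\le Cns^2\ln n$.

Since $p\ge2n/s$, part c) is negligible compared with part a). This proves \eqref{eq:wlower}.

\section*{Appendix: Proof of Theorem 3}

We use two standard facts for fixed $d$ \cite{wormald}. First, the random regular graph is obtained from a uniform pairing of $dn$ half-edges by conditioning on simplicity, an event whose probability is bounded away from zero. Second, the expected number of cycles of any fixed length is bounded. In this proof, the constants in $O(\cdot)$ may depend on $d$ and $s$.

\emph{Upper bounds.} Let $\mb{Q}=\mb{U}\mb{U}^T$, so that $\|\mb{Q}\|_F^2=n/2$. If $\mb{Q}$ is non-zero on at most $k$ edges of the graph, the Cauchy--Schwarz inequality gives
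\begin{equation}
\Delta(\mb{U})=\langle\mb{Q},\mb{A}\rangle\le\sqrt{n/2}\,\sqrt{2k}=\sqrt{nk}.
\label{eq:cs}
\end{equation}
Taking $k=dn/2$ shows that $\Delta_s\le\Delta^\star\le n\sqrt d$.

Now let $k=\lceil n(2+\ln s)\rceil$. We may assume $k\le dn/2$, since otherwise the bound just proved suffices. In the pairing model, $k$ given distinct pairs of nodes are all edges with probability at most
\[
\frac{d^{2k}}{(dn-1)(dn-3)\cdots(dn-2k+1)}\le\Big(\frac{ed}{n}\Big)^k.
\]
Indeed, the geometric mean of the $k$ factors in the denominator is at least that of all odd numbers below $dn$, which is at least $dn/e$.

For a fixed pattern, $Q_{xy}$ can be non-zero only if $x$ and $y$ lie in the support of a common column. There are at most $ns^2$ such pairs. The probability that $k$ of them are edges is at most
\[
O(1)\cdot2^{ns^2}(ed/n)^k=\exp(-k\ln n+O(n)).
\]
By \eqref{eq:count} there are at most $\exp(n(1+\ln s)\ln n+O(n))$ patterns. A union bound shows that, with high probability, $\mb{Q}$ is non-zero on fewer than $k$ edges for every $\mb{U}\in\mc{U}(n,n/2,s)$. Then \eqref{eq:cs} gives $\Delta_s\le Cn\sqrt{\ln s}$.

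\emph{Lower bounds.} Let $\ell=\min\{d,\lfloor\log_2s\rfloor\}$. A random bisection cuts each edge with probability at least $1/2$, so some bisection $(\mc{I},\mc{J})$ cuts at least $dn/4$ edges. By K\H{o}nig's edge coloring theorem, these edges split into $d$ matchings. The $\ell$ largest contain at least $\ell n/4$ edges. We use them as the layers in \eqref{eq:product}, with blocks of size $a=1$, so that $\mb{U}\in\mc{U}(n,n/2,s)$. Write $\mb{Q}(\sigma)$ for the projector obtained with the sign vector $\sigma$, and $\mb{Q}^+$ for the one with all signs positive.

Call an edge $\{x,y\}$ \emph{good} if the nodes within distance $\ell$ of $\{x,y\}$ induce a tree. With high probability, all but $o(n)$ edges are good. Row $x$ of $\mb{U}$ depends only on the rotations inside the ball of radius $\ell$ around $x$. It is supported on the nodes of $\mc{I}$ that can be reached from $x$ along at most $\ell$ pivots. If a good edge $\{x,y\}$ is not a pivot, rows $x$ and $y$ therefore have disjoint supports, and $Q^+_{xy}=0$.

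Now let the good edge $\{x,y\}$ be a pivot, and let $\sigma$ be arbitrary. On a tree we can find node signs $\tau_i$ such that $\sigma_{ij}=\tau_i\tau_j$ for every pivot $(i,j)$ of the tree. Extend $\tau$ arbitrarily to the other nodes. Conjugation by $\text{diag}(\tau)$ fixes the diagonal matrix $\mb{U}_0\mb{U}_0^T$ and turns $\mb{G}_{ij}(+1)$ into $\mb{G}_{ij}(\tau_i\tau_j)$. Since $Q_{xy}$ depends only on the signs inside the tree,
\[
Q_{xy}(\sigma)=\tau_x\tau_yQ^+_{xy}=\sigma_{xy}Q^+_{xy}.
\]
Proposition~4 now gives $Q^+_{xy}=\E[\sigma_{xy}Q_{xy}(\sigma)]\ge3/(16\sqrt\ell)$.

On the remaining $o(n)$ edges we use $|Q^+_{xy}|\le1$. Altogether,
\[
\Delta_s\ge\langle\mb{Q}^+,\mb{A}\rangle\ge\frac{3}{32}\,n\sqrt\ell-o(n).
\]
The case $s=2^d$ gives $\Delta^\star\ge cn\sqrt d$.

\end{document}
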